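# When averaging increases the variance: nested ensembles under Bregman divergences

Claude

*Autonomous unpublished manuscript*

## Abstract

Adlam, Gupta, Mariet and Smith [1] associate two averaging operations with a Bregman divergence, one in primal space and one in dual space, and show that each reduces a corresponding variance. We ask what happens when the two are nested, so that ensembles built in one space are ensembled in the other. Although every level averages $n$ independent copies, the law of large numbers can fail. We show that (a) for divergences of condition number $\kappa$, the worst-case variance at depth $T$ is of exact order $\lambda^T$, where $\lambda$ is determined by an explicit quartic; (b) this worst case passes from exponential decay to exponential growth at $\kappa=(\sqrt n+\sqrt{n-1})^2$; (c) an analogous sharp threshold governs iterated conditional means; (d) for every $n$, there is a single exponential family on a finite set in which nested ensembles never concentrate, for an open set of initial distributions.

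## 1 Introduction

A Bregman divergence with generator $F$ gives each prediction two representations: the primal point $x$ and the dual point $x^*=\nabla F(x)$. Predictions can be averaged in either one. In an exponential family, the two choices are averaging natural parameters and averaging moments. For a classifier, they are averaging logits and averaging probabilities.

Each choice comes with a guarantee [1, Sec. 5]. Primal averaging of i.i.d. variables reduces the primal variance $\mathbb V$, and dual averaging reduces the dual variance $\mathcal V$. A system that aggregates in several stages may use both, and the guarantees then concern different quantities.

To see whether they can be combined, fix $n\ge2$ and a random prediction $X_0$. Writing $X_t^1,\dots,X_t^n$ for independent copies of $X_t$, define the *nested ensemble* by

$$
X_{t+1}=\frac1n\sum_{i=1}^n X_t^i\quad(t\text{ even}),\qquad
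X_{t+1}^*=\frac1n\sum_{i=1}^n (X_t^i)^*\quad(t\text{ odd}).\tag{1}
$$

Thus $X_T$ aggregates $n^T$ independent predictions. Every level divides the Euclidean variance by exactly $n$ in the space where it operates. **Must the variance of $X_T$ go to zero?**

Under the squared Euclidean loss, it decays as $n^{-T}$. If $F$ has condition number $\kappa$, Lipschitz bounds give a factor $\kappa/n$ per level, which settles the case $\kappa<n$. We determine the true factor. It crosses $1$ near $\kappa=4n-2$ and is of order $\kappa^{1/3}$ for large $\kappa$.

### 1.1 Related work

Pfau [2] gave the bias-variance decomposition for Bregman divergences. Its dual formulation is developed in [1, 3] and applied to ensemble diversity in [4]. When the divergence is jointly convex, both averages reduce $\mathcal V$ [1], so nesting cannot increase it. This covers the KL divergence on the full simplex, but not in a general exponential family. Mattei and Garreau [5] and Barczy and Páles [6] study how the loss depends on ensemble size for one fixed kind of average.

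Recursions such as (1) are known in probability as hierarchical sequences. Shneiberg [7] and Li and Rogers [8] proved laws of large numbers for them, and Goldstein [9] obtained rates of normal approximation. These results concern real-valued variables, for which an average lies between its inputs. A dual average of vectors can leave their convex hull.

Deterministic iterations of vector and matrix means are studied in [10, 11, 12]. Alternating minimization of a Bregman divergence over its two arguments is analyzed under joint convexity in [13]. We know of no earlier treatment of (1) for general vector-valued predictions.

Our proofs borrow three ideas. Lemma 3.1 is a form of Zarantonello's inequality for nonexpansive maps [14]. Lemma 3.3 uses the smooth convex interpolation method of Taylor, Hendrickx and Glineur [15]. The quadratic error recursion behind Theorem 5.3 follows the pattern of von Neumann's work on reliable computation [16].

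### 1.2 Contributions

- We find the exact dimension-free rate of nested ensembles for every $n$ and $\kappa$, and hence the threshold at which averaging can amplify variance (Theorem 5.1 and Corollary 5.2).
- We give a sharp condition, in terms of maximal correlation, under which iterated primal and dual conditional means lose their variance (Propositions 4.1 and 4.2).
- We construct a fixed finite exponential family in which the law of large numbers fails at infinite depth. The failure survives perturbations of the initial distribution (Theorem 5.3).

All proofs are in Appendix A.

## 2 Background on Bregman variances

### 2.1 Primal and dual quantities

Let $F:\mathbb R^d\to\mathbb R$ be strictly convex and differentiable, with convex conjugate $F^*$ and divergence

$$D[y\,\|\,x]=F(y)-F(x)-\langle\nabla F(x),y-x\rangle .$$

Following [1], a star denotes passage to the other space, so that $x^*=\nabla F(x)$ and $(x^*)^*=\nabla F^*(x^*)=x$. The dual mean is $\mathcal EX=(\mathbb EX^*)^*$, and its conditional version is $\mathcal E[X|Z]=(\mathbb E[X^*|Z])^*$. The two variances are

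$$
\mathbb VX=\mathbb E D[X\|\mathbb EX]=\min_z\mathbb ED[X\|z],\qquad
\mathcal VX=\mathbb E D[\mathcal EX\|X]=\min_z\mathbb ED[z\|X].
$$

We write $\sigma(X)^2=\mathbb E\|X-\mathbb EX\|^2$ for the Euclidean variance. All random vectors are assumed square integrable.

### 2.2 The condition number

Suppose that $F$ is $\mu$-strongly convex and $\nabla F$ is $L$-Lipschitz, with $\kappa=L/\mu>1$. Multiplying $F$ by a constant changes neither the averages nor ratios of variances. We therefore normalize $L=\sqrt\kappa$ and $\mu=1/L$, and denote by $\mathcal F_\kappa$ the class of these functions, in all finite dimensions. It is closed under conjugation. Set

$$\beta=L+\mu,\qquad K=\frac{\beta^2}4=\frac{(\kappa+1)^2}{4\kappa}.$$

The number $K$ is the Kantorovich constant. Every $F\in\mathcal F_\kappa$ satisfies [17, Thm. 2.1.12]

$$
q(x-y,\,x^*-y^*)\ge0,\qquad\text{where } q(u,v)=\beta\langle u,v\rangle-\|u\|^2-\|v\|^2. \tag{2}
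$$

The Lipschitz bounds on $\nabla F$ and $\nabla F^*$, and the quadratic bounds on $D$, give

$$
\mu\,\sigma(X)\le\sigma(X^*)\le L\,\sigma(X),\qquad
\tfrac\mu2\sigma(X)^2\le \mathbb VX,\ \mathcal VX\le\tfrac L2\sigma(X)^2. \tag{3}
$$

We state our results for $\mathcal V$, the variance term for predictions. Those concerning $\mathcal F_\kappa$ hold for $\mathbb V$ with the same constants.

## 3 Means in one space, variances in the other

### 3.1 The effect of one mean

Taking a primal mean disturbs the dual coordinates. The disturbance is bounded by the slack in (2).

**Lemma 3.1.** *Let $F\in\mathcal F_\kappa$, $X'=\mathbb E[X|Z]$ and $W=\mathbb E[X^*|Z]$. Then*

$$\mathbb E\|(X')^*-W\|^2\le\mathbb E\,q(X-X',\,X^*-W).$$

As a consequence, a mean taken in one space multiplies the Euclidean variance in the other by at most $K$.

**Proposition 3.2.** *For $F\in\mathcal F_\kappa$,*

$$\sigma\big(\mathbb E[X|Z]^*\big)\le\sqrt K\,\sigma(X^*),\qquad \sigma\big(\mathcal E[X|Z]\big)\le\sqrt K\,\sigma(X).$$

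### 3.2 Extremal divergences

Our lower bounds use two kinds of points. Those of the first kind are $s$ times longer in primal space than in dual space, and the reverse holds for the second kind. Both can occur under one divergence if their directions are far enough apart. For $1<s<L$, put

$$
R=\frac{Ls-1}{L-s}>s,\qquad H=R+\frac1R=\frac{\beta(s^2+1)-4s}{\beta s-s^2-1}. \tag{4}
$$

**Lemma 3.3.** *Take finitely many unit vectors $u_i$, radii $r_i>0$ and signs $\epsilon_i=\pm1$. Suppose that, for all $i,j$,*

$$
H\langle u_i,u_j\rangle\le\tau_{ij}+\frac1{\tau_{ij}},\qquad\text{where }\tau_{ij}=\frac{r_i}{r_j}R^{(\epsilon_i+\epsilon_j)/2}. \tag{5}
$$

*Then some $F\in\mathcal F_\kappa$ satisfies $\nabla F(sr_iu_i)=r_iu_i$ whenever $\epsilon_i=1$, and $\nabla F(r_iu_i)=sr_iu_i$ whenever $\epsilon_i=-1$.*

## 4 Conditioning in alternating spaces

By the laws of total variance in [1], $\mathbb E[\,\cdot\,|Z]$ reduces $\mathbb V$ and $\mathcal E[\,\cdot\,|Z]$ reduces $\mathcal V$. Our question therefore has a conditional version, which we treat first.

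The *maximal correlation* of $Z$ and $Z'$ is the least $\rho$ such that $\sigma(\mathbb E[f(Z)|Z'])\le\rho\,\sigma(f(Z))$ for all $f$. It is symmetric in $Z$ and $Z'$.

**Proposition 4.1.** *Let $F\in\mathcal F_\kappa$, and suppose that consecutive terms of $Z_0,Z_1,\dots$ have maximal correlation at most $\rho$. Let $X_0$ be a function of $Z_0$, and let each $X_{t+1}$ be either $\mathbb E[X_t|Z_{t+1}]$ or $\mathcal E[X_t|Z_{t+1}]$. Then*

$$\mathcal VX_T\le\kappa^2\,(\rho^2K)^{T/2}\,\mathcal VX_0 .$$

Under the Euclidean loss, any $\rho<1$ forces the variance to zero. For general divergences, the condition $\rho^2K<1$ cannot be weakened.

**Proposition 4.2.** *Let $\rho^2K=1$, with $\rho=\cos(\pi/N)$ for an integer $N\ge3$. There are $F\in\mathcal F_\kappa$ on $\mathbb R^2$, finitely valued variables $Z,Z'$ of maximal correlation $\rho$, and nonconstant $X,X'$ such that*

$$X'=\mathbb E[X|Z'],\qquad X=\mathcal E[X'|Z].$$

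*The same holds in some finite dimension whenever $\rho^2=1/K\in(0,1)$ is rational.*

These two equations say that alternating minimization of $\mathbb ED[X\|X']$, over functions $X$ of $Z$ and $X'$ of $Z'$, has stalled at a positive value. The global minimum is zero.

## 5 Averaging in alternating spaces

### 5.1 The exact rate

We return to (1). Let $s>1$ solve

$$
(s^2-1)^2=(n-1)(\beta s-s^2-1),\qquad\text{and set}\qquad\lambda=\frac{s^2}n. \tag{6}
$$

The equation is equivalent to $\beta=s+\frac1s+\frac{(s^2-1)^2}{(n-1)s}$, whose right side increases from $2$ to $\infty$ on $s>1$. Hence the solution is unique, lies in $(1,L)$, and increases with $\kappa$.

**Theorem 5.1** (Worst-case variance of a nested ensemble). *For all $n\ge2$, $\kappa>1$ and $T\ge0$,*

$$
\kappa^{-2}\lambda^T\ \le\ \sup\frac{\mathcal VX_T}{\mathcal VX_0}\ \le\ \kappa^3\lambda^T,
$$

*where the supremum is over $F\in\mathcal F_\kappa$ and nonconstant $X_0$. Finitely supported $X_0$ suffice for the lower bound.*

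In terms of the number $m=n^T$ of ensemble members, the worst-case variance has order $m^{-1+2\log_ns}$. The dimension-free rate $1/m$ is thus lost for every $\kappa>1$. Substituting $s=\sqrt n$ in (6) gives $K=n$, which locates the point where decay stops altogether.

**Corollary 5.2** (Threshold). *Let $\kappa_n=(\sqrt n+\sqrt{n-1})^2$. As $T\to\infty$, the supremum in Theorem 5.1*

1. *decays exponentially if $\kappa<\kappa_n$;*
2. *stays between two positive constants if $\kappa=\kappa_n$;*
3. *grows exponentially if $\kappa>\kappa_n$.*

*For $\kappa<\kappa_n$, the variance decays exponentially under every ordering of primal and dual levels.*

**Example 1.** For pairwise averaging, (6) reads $s^4-s^2+2=\beta s$, and the threshold is $\kappa_2=3+2\sqrt2\approx5.83$. At $\beta=7$, or $\kappa\approx47$, we get $s=\lambda=2$. The worst-case variance is then proportional to the number of predictions averaged.

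### 5.2 A fixed exponential family

The lower bound in Theorem 5.1 lets the dimension grow with the depth. One might still hope that, for each fixed divergence, nested ensembles eventually concentrate. On the line this is true, in keeping with the scalar theory [7, 8].

**Remark 1.** Let $d=1$ and let $X_0$ be bounded. An average lies between its inputs, so a primal level applied to a nonconstant $X_t$ gives

$$\sigma(X_{t+1}^*)^2\le\mathbb E\max_i\big|(X_t^i)^*-\mathbb EX_t^*\big|^2<n\,\sigma(X_t^*)^2 .$$

Thus $\sigma(X_t)\sigma(X_t^*)$ strictly decreases, and likewise at dual levels. By weak compactness of the laws on a compact interval, the decrease is uniform while this product stays above a positive constant. The product therefore tends to zero, and so does $\mathcal VX_t$.

In higher dimensions, concentration can fail even for a KL divergence. Let $F$ be the log-partition function of a minimal exponential family $(p_x)$ on a finite set. Then $D[x\|x']=\mathrm{KL}(p_{x'}\|p_x)$, primal averaging is the normalized geometric mean, and dual averaging is moment matching.

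**Theorem 5.3** (Failure of the law of large numbers). *For every $n\ge2$, there are a minimal exponential family on a finite set, a constant $c>0$, and a nonempty weakly open set $\mathcal O$ of laws on its natural parameter space with the following property. If the law of $X_0$ belongs to $\mathcal O$, then*

$$\mathcal VX_{4t}\ge c\qquad\text{for all }t\ge0 .$$

The construction makes the two averages carry out addition modulo a prime. Sums of uniform residues remain uniform, so the predictions stay spread out. The computation occasionally fails, for instance when two inputs coincide. We arrange that an isolated failure is erased within four levels, which prevents failures from accumulating.

## 6 Conclusion

The variance guarantees for primal and dual averaging do not compose. For well-conditioned divergences, the cost of changing spaces is given exactly by (6). Averaging $n$ predictions per level overcomes this cost, uniformly over dimensions, precisely when $n$ exceeds the Kantorovich constant. Without a bound on the condition number, no value of $n$ guarantees concentration, even in a fixed exponential family.

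One question remains open. For conditional means, a single planar divergence attains the threshold at infinite depth. For ensembles, our extremal divergences depend on the depth, while the family in Theorem 5.3 is not well conditioned. We do not know whether every $\kappa>\kappa_n$ admits one finite-dimensional $F\in\mathcal F_\kappa$ whose nested ensembles fail to concentrate.

## A Proofs

### A.1 Means in one space, variances in the other

**Proof of Lemma 3.1.** Write $X^*-(X')^*=(X^*-W)+(W-(X')^*)$. The last term is a function of $Z$, so it is orthogonal in $L^2$ to both $X-X'$ and $X^*-W$. By (2),

$$0\le\mathbb E\,q\big(X-X',X^*-(X')^*\big)=\mathbb E\,q(X-X',X^*-W)-\mathbb E\|W-(X')^*\|^2.\qquad\square$$

**Proof of Proposition 3.2.** Maximizing over $u$ gives $q(u,v)\le(K-1)\|v\|^2$. By Lemma 3.1, the triangle inequality and Cauchy–Schwarz,

$$
\begin{aligned}
\sigma((X')^*)&\le\sigma(W)+\sqrt{K-1}\,\big(\mathbb E\|X^*-W\|^2\big)^{1/2}\\
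&\le\sqrt K\,\big(\sigma(W)^2+\mathbb E\|X^*-W\|^2\big)^{1/2}=\sqrt K\,\sigma(X^*).
\end{aligned}
$$

The second claim is the first applied to $F^*$. $\square$

**Proof of Lemma 3.3.** Let $(x_i,g_i)$ be the prescribed points and gradients, and set $y_i=Lx_i-g_i$ and $z_i=g_i-\mu x_i$. Explicitly,

$$
(y_i,z_i)=\begin{cases}r_i\big((Ls-1)u_i,\ \mu(L-s)u_i\big)&\text{if }\epsilon_i=1,\\ r_i\big((L-s)u_i,\ \mu(Ls-1)u_i\big)&\text{if }\epsilon_i=-1.\end{cases}
$$

With $A=\mu(Ls-1)(L-s)>0$, this gives

$$\langle y_i,z_j\rangle=A\,r_ir_j\,R^{(\epsilon_i-\epsilon_j)/2}\langle u_i,u_j\rangle .$$

Put $\varphi_i=Ar_i^2R^{\epsilon_i}/H$ and $\psi_i=Ar_i^2R^{-\epsilon_i}/H$. Condition (5) says that $\langle y_i,z_j\rangle\le\varphi_i+\psi_j$, and equality holds for $i=j$. Hence $z_i$ is a subgradient at $y_i$ of the convex function $f(y)=\max_j(\langle y,z_j\rangle-\psi_j)$.

The Moreau envelope $\tilde f(v)=\min_y\{f(y)+\frac12\|v-y\|^2\}$ is convex, has a $1$-Lipschitz gradient, and satisfies $\nabla\tilde f(y_i+z_i)=z_i$. Since $y_i+z_i=(L-\mu)x_i$, the function

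$$F(x)=\frac\mu2\|x\|^2+\frac{\tilde f((L-\mu)x)}{L-\mu}$$

belongs to $\mathcal F_\kappa$ and has $\nabla F(x_i)=\mu x_i+z_i=g_i$. $\square$

### A.2 Conditioning in alternating spaces

**Proof of Proposition 4.1.** Each step multiplies one factor of $\sigma(X_t)\sigma(X_t^*)$ by at most $\rho$. By Proposition 3.2, it multiplies the other by at most $\sqrt K$. Using (3),

$$\mu\,\sigma(X_T)^2\le(\rho\sqrt K)^T\,L\,\sigma(X_0)^2 .$$

Passing from $\sigma^2$ to $\mathcal V$ costs another factor $\kappa$. $\square$

**Proof of Proposition 4.2.** Suppose that $Z,Z'$ are finitely valued random unit vectors such that

$$\mathbb E[Z|Z']=\rho Z',\qquad\mathbb E[Z'|Z]=\rho Z,\qquad\langle z,z'\rangle\le\rho$$

for every value $z$ of $Z$ and every value $z'$ of $Z'$. Take $s=1/\rho=\beta/2$, so that $H=2s$ by (4). Apply Lemma 3.3 with unit radii, giving sign $+1$ to the values of $Z$ and $-1$ to those of $Z'$. The right side of (5) is $H$ for equal signs and $2$ for opposite signs, so (5) holds.

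For the resulting $F$, the variables $X=sZ$ and $X'=Z'$ have duals $X^*=Z$ and $(X')^*=sZ'$. They satisfy both required equations. It remains to exhibit $Z$ and $Z'$.

For $\rho=\cos(\pi/N)$, let $Z$ be a uniform vertex of a regular $N$-gon on the unit circle. Obtain $Z'$ by rotating it through $\pm\pi/N$ with a fair sign. The three conditions hold. The conditional expectation operator has singular values $|\cos(\pi k/N)|$ for $0\le k<N$, so the maximal correlation is $\rho$.

For $\rho^2=k/m$, let $Z$ be uniform on $\{\pm m^{-1/2}\}^m$. Obtain $Z'$ by keeping $k$ uniformly chosen coordinates, setting the rest to zero, and dividing by $\rho$. Again the three conditions hold. Conditioning on $Z'$ retains exactly the Walsh characters supported on the kept coordinates. A nonconstant character is retained with probability at most $k/m$, with equality in degree one. The maximal correlation is therefore $\rho$. $\square$

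### A.3 The exact rate

**Proof of Theorem 5.1, upper bound.** Consider a primal level with input $X$ and output $X'$, and put $a=\sigma(X)$ and $b=\sigma(X^*)$. The average $X'$ is the conditional mean of a uniformly chosen input, given all $n$ inputs. In Lemma 3.1, $W$ is then the average of the dual inputs, so $\sigma(W)=b/\sqrt n$. The right side of that lemma equals

$$\Big(1-\frac1n\Big)\mathbb E\,q(X-\mathbb EX,\,X^*-\mathbb EX^*)\le\Big(1-\frac1n\Big)(\beta ab-a^2-b^2).$$

Since $\beta ab-a^2-b^2=(La-b)(b-\mu a)$, we obtain

$$
\sqrt n\,\sigma(X')=a,\qquad\sqrt n\,\sigma((X')^*)\le\Phi(a,b):=b+\sqrt{(n-1)(La-b)(b-\mu a)} .
$$

At a dual level the same holds with the two spaces exchanged. Let $(a_t,b_t)$ be $n^{t/2}(\sigma(X_t),\sigma(X_t^*))$ for even $t$, and the reversed pair for odd $t$. Then

$$b_{t+1}=a_t,\qquad a_{t+1}\le\Phi(a_t,b_t).$$

By (3), all these pairs lie in the cone $\mu a\le b\le La$. On this cone $\Phi$ is positively homogeneous, and it is concave because a geometric mean of nonnegative linear forms is concave. Equation (6) says that $\Phi(s,1)=s^2$. The tangent plane at the interior point $(s,1)$ thus gives $\Phi(a,b)\le\alpha a+\alpha'b$, where

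$$\alpha s+\alpha'=s^2,\qquad\alpha'=1+\frac{(n-1)(\beta s-2)}{2(s^2-1)}>0 .$$

Set $\gamma=\alpha'/s>0$, so that $\alpha+\gamma=s$. Then

$$a_{t+1}+\gamma b_{t+1}\le(\alpha+\gamma)a_t+\alpha'b_t=s\,(a_t+\gamma b_t).$$

Both $a_t$ and $b_t$ lie between $\mu n^{t/2}\sigma(X_t)$ and $Ln^{t/2}\sigma(X_t)$. Iterating yields $\sigma(X_T)^2\le\kappa^2\lambda^T\sigma(X_0)^2$, and (3) gives the upper bound. $\square$

**Proof of Theorem 5.1, lower bound.** Work in $\mathbb R^d$ with $d$ large and standard basis $(e_i)$. For each $0\le t\le T$ and each $S\subseteq\{1,\dots,d\}$ of size $n^t$, set

$$u_S=n^{-t/2}\sum_{i\in S}e_i,\qquad r_S=\lambda^{t/2},\qquad\epsilon_S=(-1)^t .$$

We check (5), with $s$ given by (6). Write $A=\beta s-s^2-1$, so that $(s^2-1)^2=(n-1)A$. By (4),

$$
H=\frac{A(s^2+1)+(s^2-1)^2}{sA}=s+\frac ns=\sqrt n\,\big(\lambda^{1/2}+\lambda^{-1/2}\big). \tag{7}
$$

Sets $S,S'$ at levels $t,t'$ satisfy $\langle u_S,u_{S'}\rangle\le n^{-j/2}$, where $j=|t-t'|$.

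If $j$ is odd, the right side of (5) is $\lambda^{j/2}+\lambda^{-j/2}$. By (7), this is at least $H/\sqrt n$, as required.

If $j=2i$, it suffices to prove, for both choices of sign, that

$$n^i\big(R\lambda^{\pm i}+R^{-1}\lambda^{\mp i}\big)\ge H .$$

The left side is convex in $i$ and equals $H$ at $i=0$. We therefore need only the case $i=1$, which reads

$$
Rs^2+\frac{n^2}{Rs^2}\ge H\qquad\text{and}\qquad\frac{Rn^2}{s^2}+\frac{s^2}R\ge H. \tag{8}
$$

When $s\le n$, both $s^2$ and $n^2/s^2$ are at least $1$, and (8) follows from $H=R+1/R$. When $s>n$, the first sum in (8) is at least the second, since $R>1/R$ and $s^2>n^2/s^2$. For the second sum, the bounds $s<R<s+n/s$ give

$$\frac{Rn^2}{s^2}\ge\frac{2n}s,\qquad\frac{s^2}R\ge2s-R\ge s-\frac ns .$$

Adding these proves (8).

Let $F$ be given by Lemma 3.3. It has the primal-dual pairs

$$
(x_S,x_S^*)=\lambda^{t/2}(su_S,\,u_S)\quad(t\text{ even}),\qquad(x_S,x_S^*)=\lambda^{t/2}(u_S,\,su_S)\quad(t\text{ odd}).
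$$

If $S$ is the disjoint union of $S_1,\dots,S_n$ at level $t<T$, then

$$\frac1n\sum_i\lambda^{t/2}s\,u_{S_i}=\lambda^{(t+1)/2}u_S .$$

For either parity of $t$, the average prescribed by (1) therefore sends $x_{S_1},\dots,x_{S_n}$ to $x_S$.

Take $X_0$ uniform on $\{se_1,\dots,se_d\}$, so that $\sigma(X_0)^2\le s^2<\kappa$. Two independent copies of $X_T$ use $2n^T$ draws of $X_0$, and these are all distinct with probability $1-o(1)$ as $d\to\infty$. On that event the copies are orthogonal, and each has squared norm at least $\lambda^T$. Since $\sigma(X_T)^2$ is half their expected squared distance, $\sigma(X_T)^2\ge(1-o(1))\lambda^T$. By (3),

$$\mathcal VX_T/\mathcal VX_0\ge(1-o(1))\,\kappa^{-2}\lambda^T.\qquad\square$$

**Proof of Corollary 5.2.** The rate $\lambda$ increases strictly with $\kappa$. It equals $1$ when $\beta=2\sqrt n$, that is, when $\kappa=\kappa_n$. This gives the three cases. For an arbitrary ordering of levels, Proposition 3.2 shows that each level multiplies $\sigma(X_t)\sigma(X_t^*)$ by at most $\sqrt{K/n}$, which is less than $1$ when $\kappa<\kappa_n$. $\square$

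### A.4 A fixed exponential family

**Proof of Theorem 5.3.** Fix $n$ and a large prime $Q>n$. Below, $o(1)$ denotes a quantity bounded by a function of $n$ and $Q$ alone that tends to zero as $Q\to\infty$.

*Step 1: a discrete model.* A *token* is an $n$-element subset of $\mathbb Z_Q$. Let $\mathcal T$ be the set of tokens, $d=|\mathcal T|$, and $\mathcal T_0=\mathcal T\cup\{\varnothing\}$. Index the coordinates of $\mathbb R^d$ by tokens. To each $k\in\mathcal T_0$ attach a point $v_k$ and an affine *score* $\ell_k$ with gradient $v_k$:

$$v_k=e_k,\quad\ell_k(\theta)=\theta_k\quad(k\in\mathcal T);\qquad v_\varnothing=0,\quad\ell_\varnothing(\theta)=\tfrac34 .$$

We say that $k$ *wins at $\theta$ with margin $\gamma$* if $\ell_k(\theta)\ge\ell_l(\theta)+\gamma$ for all $l\ne k$.

A *group* $I$ is a set of $n$ distinct elements of $\mathcal T_0$. Let $h(I)=\sum_{k\in I}\sum_{a\in k}a\in\mathbb Z_Q$. Put $c_I=3/4$ if $\varnothing\in I$, and $c_I=1$ otherwise. Choose distinct numbers $\xi_I\in(0,1/Q)$, one per group, and distinct $\omega_k\in(0,1)$, one per token. Set $\omega_\varnothing=0$. Define $\theta^I\in\mathbb R^d$ by

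$$
\theta^I_k=\begin{cases}c_I&\text{if }k\in I,\\ \big(c_I-\frac1{16}\big)\mathbf 1\{h(I)\in k\}+\xi_I\omega_k&\text{if }k\notin I.\end{cases}
$$

For large $Q$ and all $k\in\mathcal T_0$,

$$
\ell_k(\theta^I)=c_I\quad(k\in I),\qquad\ell_k(\theta^I)\le c_I-\tfrac1{32}\quad(k\notin I). \tag{9}
$$

The coordinates of $\theta^I$ are nonnegative, and their mean is at most $n/d+n/Q+1/Q<3n/Q$. Hence every $\theta^I$ is interior to the simplex

$$\Theta=\Big\{w\in\mathbb R^d:\ w_k\ge-\tfrac1Q\text{ for all }k,\quad\tfrac1d\textstyle\sum_kw_k\le\tfrac{3n}Q\Big\}.$$

By Markov's inequality, only an $o(1)$ fraction of the coordinates of any $w\in\Theta$ exceed $1/16$.

*Step 2: winners.* We show that, for some $\gamma>0$ depending only on the choices above, the following two claims hold.

**Claim 1.** *Form $I_1,\dots,I_n$ from $n^2$ elements, one of which is fixed in $\mathcal T_0$ while the others are independent uniform tokens. With probability $1-o(1)$, these are groups, and $k^\star=\{h(I_1),\dots,h(I_n)\}$ is a token that wins at $\frac1n\sum_g\theta^{I_g}$ with margin $\gamma$. The law of $k^\star$ is within $o(1)$ of uniform on $\mathcal T$ in total variation.*

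Translating a token by $a$ adds $na$ to its sum, so the sum of a uniform token is uniform on $\mathbb Z_Q$. Each $I_g$ contains a uniform token. Thus the sums $h(I_g)$, counted with multiplicity if elements repeat, are independent and uniform. This proves the last assertion.

With probability $1-o(1)$, the $n^2$ elements are distinct, the $n$ sums are distinct, and no member of one group contains the sum of another group. On this event $k^\star$ belongs to no $I_g$. Writing $p=\frac1n\sum_g(c_{I_g}-\frac1{16})\ge\frac{13}{16}$, the scores are as follows:

- $k^\star$ scores at least $p$;
- $\varnothing$ scores $\frac34$;
- a token belonging to some $I_g$ scores at most $\frac1n+\frac1Q$;
- any other token misses one of the sums, and scores at most $p-\frac{11}{16n}+\frac1Q$.

For large $Q$, any $\gamma\le1/(16n)$ is therefore a valid margin.

**Claim 2.** *Fix $w\in\Theta$, and form $I_2,\dots,I_n$ from independent uniform tokens. With probability $1-o(1)$, these are groups and some $k\in\mathcal T_0$ wins at $\bar\theta=\frac1n\big(w+\sum_{g\ge2}\theta^{I_g}\big)$ with margin $\gamma$.*

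Discard the event that some $I_g$ has a repeated token, and condition on $I_2,\dots,I_{n-1}$. Then $\bar\theta=((n-1)w'+\theta^I)/n$, where $w'\in\Theta$ is fixed and $I=I_n$ is uniform among $\binom dn$ groups. For $a\in\mathbb Z_Q$ and $\xi\in\mathbb R$, define

$$\theta_k(a,\xi)=\frac1n\Big((n-1)w'_k+\tfrac{15}{16}\mathbf 1\{a\in k\}+\xi\omega_k\Big).$$

The vectors $\bar\theta$ and $\theta(h(I),\xi_I)$ agree outside the coordinates in $I$. With probability $1-o(1)$, we have $w'_k\le1/16$ for all $k\in I$. The members of $I$ then score at most $9/16$ at both vectors, so they trail $\varnothing$ by at least $3/16$. It thus suffices to find a winner at $\theta(h(I),\xi_I)$.

For fixed $a$, the $d+1$ scores are affine in $\xi$, with distinct slopes $\omega_k/n$. Their maximum has at most $d$ breakpoints, giving at most $Qd$ breakpoints over all $a$. Let $2\delta$ be the smallest gap between two of the $\xi_I$. At most $Qd$ groups have $\xi_I$ at distance less than $\delta$ from a breakpoint, and $Qd/\binom dn=o(1)$.

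For every other group, a single score is maximal throughout $[\xi_I-\delta,\xi_I+\delta]$. At the midpoint it wins with margin at least $\delta\min_{k\ne l}|\omega_k-\omega_l|/n$. This bound does not depend on $w$, which proves Claim 2.

The points considered in both claims lie in the compact set

$$\Theta'=\bigcup_I\frac{(n-1)\Theta+\theta^I}n\subset\operatorname{int}\Theta .$$

*Step 3: the exponential family.* For small $\eta>0$, let $G=+\infty$ outside $\Theta$, and on $\Theta$ let

$$
G(\theta)=\max\Big\{\max_{k\in\mathcal T_0}\ell_k(\theta),\ \ \max_I\Big[\frac1n\sum_{k\in I}\ell_k(\theta)+\eta+\eta^2\|\theta-\theta^I\|_\infty\Big]\Big\}.
$$

This is a polyhedral convex function. For sufficiently small $\eta$, it has two properties.

(i) By (9), the term indexed by $I$ is the strict maximum near $\theta^I$. Hence $\partial G(\theta^I)$ is an $\ell^1$ ball of radius $\eta^2$ about $v_I=\frac1n\sum_{k\in I}v_k$. On that ball, $G^*$ is affine with gradient $\theta^I$.

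(ii) We have $G=\ell_k$ wherever in $\Theta$ the element $k$ wins with margin $\gamma/3$. Indeed, every group has a member other than $k$, so its mean score is at most $\ell_k-\gamma/(3n)$ there.

Since $G$ is polyhedral with domain $\Theta$, we can write $G^*(x)=\max_{j\le J}(\langle a_j,x\rangle-G(a_j))$ for points $a_j$ whose convex hull is $\Theta$. Define

$$F_M(x)=\frac1M\log\sum_{j\le J}\exp\big(M\langle a_j,x\rangle-MG(a_j)\big).$$

Up to the irrelevant factor $1/M$, this is the log-partition function of a minimal exponential family on $J$ points. Its gradient is a bijection from $\mathbb R^d$ onto $\operatorname{int}\Theta$ [18, Prop. 3.2 and Thm. 3.3], so both averages are always defined. Moreover,

$$G^*\le F_M\le G^*+\frac{\log J}M,\qquad G-\frac{\log J}M\le F_M^*\le G .$$

When differentiable convex functions converge pointwise to a differentiable function on an open convex set, their gradients converge uniformly on compact subsets [19, Thm. 25.7]. Choose $r<1/4$ so that the closed Euclidean ball of radius $r$ about each $v_I$ is interior to the ball in (i). As $M\to\infty$, we then have $\nabla F_M\to\theta^I$ uniformly on this closed ball. By (ii), we also have $\nabla F_M^*\to v_k$ uniformly on a neighborhood of the compact set of $\theta\in\Theta'$ at which $k$ wins with margin $\gamma$.

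Let $B_k$ be the open ball of radius $r$ about $v_k$, and say that its points have *label* $k$. A *round* is a primal level followed by a dual level. It maps $n^2$ inputs, arranged in $n$ blocks, to one output. If the labels in a block form a group $I$, its primal average is within $r$ of $v_I$, so the dual of this average tends uniformly to $\theta^I$. For an arbitrary block, that dual is some $w\in\Theta$.

We can therefore fix $M$ so large that, on the events in Claims 1 and 2, the output of a round under $F=F_M$ carries the winning label. In Claim 2, $w$ is taken to be the dual of the remaining block's average.

Call a law *ideal* if it gives mass $1/d$ to each $B_k$ with $k\in\mathcal T$. Consider a round with independent inputs, all but at most one of which have ideal laws. The claims give two conclusions.

(a) If the exceptional input always has a label in $\mathcal T_0$, the output law is within $o(1)$ of an ideal law in total variation.

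(b) Whatever the exceptional input, the output has a label in $\mathcal T_0$ with probability $1-o(1)$.

For (a) we condition on the exceptional input. For (b) we condition on its whole block, which is independent of the other blocks.

*Step 4: errors do not accumulate.* Two rounds have $N=n^4$ inputs. Suppose they are independent, and all but at most one are ideal. The outputs of the first round are independent. By (a), all but one are within $o(1)$ of ideal. By (b), the remaining one has a label with probability $1-o(1)$. Applying (a) again shows that the final output is within $o(1)$ of ideal.

The total variation distance from a law $\nu$ to the set of ideal laws is

$$e(\nu)=\sum_{k\in\mathcal T}\Big(\frac1d-\nu(B_k)\Big)_+ .$$

Let $\nu_0$ be an ideal law attaining this distance. Let $\nu^{(j)}$ be the product law with $\nu$ in position $j$ and $\nu_0$ in the other $N-1$ positions. Expanding in $\nu-\nu_0$ gives

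$$\nu^{\otimes N}=(1-N)\,\nu_0^{\otimes N}+\sum_{j=1}^N\nu^{(j)}+\Delta,$$

where the signed measure $\Delta$ has total variation norm at most $\sum_{i\ge2}\binom Ni(2e(\nu))^i\le3^Ne(\nu)^2$.

Under each of the $N+1$ product laws on the right, the vector of output probabilities of the balls $B_k$, $k\in\mathcal T$, is within $o(1)$ of uniform in $\ell^1$. Their coefficients sum to $1$ and depend only on $n$. The law $\nu'$ obtained from $\nu$ after four levels therefore satisfies

$$e(\nu')\le\varepsilon_Q+3^Ne(\nu)^2,\qquad\varepsilon_Q=o(1).$$

Set $e_0=3^{-N}/2$ and take $Q$ large enough that $\varepsilon_Q<e_0/2$. Then $\mathcal O=\{\nu:e(\nu)<e_0\}$ is preserved by four levels of (1). It contains the ideal laws. It is weakly open because each $\nu\mapsto\nu(B_k)$ is lower semicontinuous.

Finally, let $X$ have a law in $\mathcal O$. Any $z\in\mathbb R^d$ is at distance at least $1/4$ from all but at most one of the balls $B_k$. The distant balls carry mass at least $1-1/d-e_0\ge1/2$. By compactness, $D[z\|x]$ has a positive minimum $c'$ over pairs with $x\in\bigcup_k\overline{B_k}$ and $\|z-x\|=1/4$. Convexity in $z$ extends this lower bound to $\|z-x\|\ge1/4$. Hence $\mathcal VX=\min_z\mathbb ED[z\|X]\ge c'/2$. This applies to every $X_{4t}$, and proves the theorem. $\square$
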